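# Reciprocally symmetric sums and the inverse Gaussian distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** A positive random variable is reciprocally symmetric if its logarithm becomes symmetric after weighting by a power. Log-symmetry, R-symmetry and IG-symmetry correspond to three choices of the power. We ask when such a symmetry passes from a non-degenerate $X$ to sums of independent copies of $X$. We prove that if $X$ and $X_1+\dots+X_n$ are both IG-symmetric for a single $n\ge2$, then $X$ is inverse Gaussian. No density or other regularity is assumed. For any other fixed power, we prove that $X$, $X_1+X_2$ and $X_1+X_2+X_3$ cannot all be symmetric, whatever their centres. If $X$ has a finite exponential moment, then even $X$ and one sum cannot be. The first result rests on a parabolic maximum principle, which also characterises the inverse Gaussian law through the harmonic mean of a length-biased sample.

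**AMS subject classifications:** Primary 62E10; secondary 60E05, 60G50.

**Keywords and phrases:** characterisation, inverse Gaussian distribution, log-symmetry, maximum principle, R-symmetry, weighted distribution.

## 1. Introduction

Let $X$ be a strictly positive random variable. We call $X$ *reciprocally symmetric of order* $\kappa\in\mathbb R$, with *centre* $c>0$, if

$$E\,g(X)=E\left[(X/c)^\kappa\, g(c^2/X)\right]\quad\text{for all measurable } g\ge0. \tag{1}$$

When $X$ has a density $f$, this says that $y^{\kappa+2}f(cy)=f(c/y)$ for almost all $y>0$. Order $0$ is log-symmetry [14], and order $-2$ is the R-symmetry of Mudholkar and Wang [11]. Order $1$ is *IG-symmetry*, for which the centre is the mean. It was introduced in terms of moments by Mudholkar and Natarajan [10]; we always use the distributional form (1). The name refers to the inverse Gaussian density, which we write as

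$$p_{t,a}(y)=\frac{ta}{2\sqrt{\pi y^3}}\exp\left\{-\frac{a^2(y-t)^2}{4y}\right\},\qquad y>0, \tag{2}$$

where $t>0$ is the mean and $a>0$.

One symmetry leaves the shape of half of a distribution free. Jones and Arnold [7] asked how much freedom is left by two. The lognormal distribution has orders $0$ and $-2$ at once, but they found that an infinite-dimensional class of distributions shares this property. They conjectured that imposing it on two suitable powers of the variable would restore uniqueness.

In this paper the second symmetry is imposed on a sum. Let $X_1,X_2,\dots$ be independent copies of $X$, and write $S_n=X_1+\dots+X_n$. Ordinary symmetry always passes from $X$ to $S_n$, and reciprocal symmetry always passes to products. The inverse Gaussian distribution keeps its reciprocal symmetry under addition, because its sums are again inverse Gaussian [15]. We show that this characterises it: *a non-degenerate $X$ is inverse Gaussian as soon as $X$ and one sum $S_n$, $n\ge2$, are IG-symmetric* (Theorem 1). We also show that no other order can be shared by $X$, $S_2$ and $S_3$ (Theorem 2). Thus addition singles out both the symmetry and the distribution.

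The nearest classical result is Khatri's characterisation of the inverse Gaussian law by the independence of $S_n$ and $\sum X_i^{-1}-n^2/S_n$ [8, 9]. That hypothesis concerns the joint law of two statistics. Other characterisations, such as [1], place a condition on a whole natural exponential family. Ours involves just two univariate laws, like Pólya's characterisation of the normal distribution [13]. Unlike Pólya's, it does not assume that one law is a rescaling of the other.

Theorem 1 is proved in Section 2 and Theorem 2 in Section 3. Section 4 gives some consequences and describes a case left open, that of a single sum with order below one and heavy tails.

## 2. Main result

For a positive random variable $V$ with finite mean, define

$$\Psi_V(u)=E\left[Ve^{-u/V}\right],\qquad u\ge0.$$

Up to a constant, this is the Laplace transform of the reciprocal of the length-biased version of $V$, so it determines the law of $V$. If $EV=t$, then $V$ is IG-symmetric if and only if

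$$\Psi_V(t^2u)=t\,Ee^{-uV},\qquad u\ge0. \tag{3}$$

Density (2) is IG-symmetric and has Laplace transform $\ell_a^t$, where

$$\ell_a(u)=\exp\left\{a^2/2-a\sqrt{u+a^2/4}\right\}.$$

Note that $\ell_a(u)\to e^{-u}$ as $a\to\infty$, and that

$$e^{-ar}\le\ell_a(r^2)\le e^{a^2/2}e^{-ar},\qquad r\ge0. \tag{4}$$

**Theorem 1.** *Let $X$ be positive and non-degenerate, and let $n\ge2$. Then $X$ and $S_n$ are both IG-symmetric if and only if $X$ is inverse Gaussian. More generally, $X$ is inverse Gaussian if $S_{n_1},\dots,S_{n_j}$ and $S_{n_1+\dots+n_j}$ are IG-symmetric for some positive integers $n_1,\dots,n_j$ with $j\ge2$.*

The key is that inequalities between the transforms $\Psi$ survive the addition of an independent variable.

**Lemma 1.** *Let $U,U',W$ be independent positive random variables with finite means and $EU=EU'$, and let $b>0$. If $\Psi_U\ge b\Psi_{U'}$ on $[0,\infty)$, then $\Psi_{U+W}\ge b\Psi_{U'+W}$. The latter inequality is strict at every $u>0$ unless $\Psi_U\equiv b\Psi_{U'}$.*

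*Proof.* Taking $u=0$ shows that $b\le1$. Put

$$h(w,u)=\Psi_{U+w}(u)-b\Psi_{U'+w}(u),\qquad w,u\ge0.$$

Applied to $ye^{-u/y}$, the operators $\partial_y$ and $u\partial_u^2-\partial_u$ both give $(1+u/y)e^{-u/y}$. Hence

$$\partial_wh=u\,\partial_u^2h-\partial_uh,\qquad w,u>0. \tag{5}$$

The function $h$ is continuous on the closed quadrant, and tends to zero as $u\to\infty$, uniformly for bounded $w$. On the boundary, $h(0,u)\ge0$ and $h(w,0)=(1-b)(EU+w)\ge0$.

Suppose that $h$ is negative somewhere in a strip $0\le w\le w_1$. For small $\epsilon>0$, the function $h+\epsilon w$ then attains a negative minimum over the strip, at a point with $w,u>0$. There $\partial_wh\le-\epsilon$, $\partial_uh=0$ and $\partial_u^2h\ge0$, contrary to (5). So $h\ge0$.

Equation (5) is locally uniformly parabolic in $u>0$. By the strong maximum principle [12], a nonnegative solution that vanishes at an interior point $(w_0,u_0)$ vanishes for all $0<w\le w_0$ and $u>0$. Thus either $h(0,\cdot)\equiv0$, or $h>0$ in the open quadrant. Taking the expectation of $h(W,u)$ completes the proof. □

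We now move the family $\ell_a$ until it touches the unknown transform, as in the sliding method for elliptic equations [2]. The main work is to deal with contact at infinity.

**Lemma 2.** *Let $V_1,\dots,V_j$, $j\ge2$, be independent, positive and non-degenerate, with finite means $t_1,\dots,t_j$. Put $V=\sum V_i$ and $t=\sum t_i$. Suppose that a positive function $\ell$ satisfies*

$$\Psi_{V_i}(t_i^2u)=t_i\,\ell(u)^{t_i}\quad(1\le i\le j),\qquad \Psi_V(t^2u)=t\,\ell(u)^t \tag{6}$$

*for all $u\ge0$. Then $\ell=\ell_a$ for some $a>0$, and $V_i$ has density $p_{t_i,a}$.*

*Proof.* The function $\ell$ is continuous and strictly decreasing, with $\ell(0)=1$. Let $V_i^a$ have density $p_{t_i,a}$, all variables being independent. By (3), the $V_i^a$ and their sum $V^a$ satisfy (6) with $\ell_a$ in place of $\ell$.

*Step 1: no interior contact.* Suppose that $\ell/\ell_a$ is not constant and attains its infimum $b$ over $[0,\infty)$ at some $u_0>0$. Then $\Psi_{V_i}\ge b^{t_i}\Psi_{V_i^a}$, and the two sides are not identical. Replacing the summands one at a time by means of Lemma 1 gives $\Psi_V>b^t\Psi_{V^a}$ on $(0,\infty)$. At $t^2u_0$ this says that $\ell(u_0)>b\ell_a(u_0)$, a contradiction. Exchanging the roles of $V_i$ and $V_i^a$ shows that a non-constant $\ell/\ell_a$ cannot attain its supremum at a positive point either.

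Define

$$A(r)=-\frac{\log\ell(r^2)}r,\qquad a_-=\liminf_{r\to\infty}A(r),\qquad a_+=\limsup_{r\to\infty}A(r).$$

By (4), the ratio $\ell/\ell_a$ tends to $0$ at infinity if $a<a_-$, and to $\infty$ if $a>a_+$. It equals $1$ at the origin. Therefore

$$\ell\le\ell_a\quad\text{for }0<a<a_-,\qquad \ell\ge\ell_a\quad\text{for }a>a_+. \tag{7}$$

It remains to prove that $0<a_-=a_+<\infty$.

*Step 2: the limits are positive and finite.* We may rewrite (6) as

$$\Psi_{V_i}(r^2)=t_ie^{-rA(r/t_i)},\qquad \Psi_V(r^2)=te^{-rA(r/t)}. \tag{8}$$

Since $V\ge V_i$ for every $i$, we have $\Psi_V\ge\sum\Psi_{V_i}$. Hence for each $r$ there is an $i$ with $A(r/t_i)\ge A(r/t)$. Put $\rho=\max_i t/t_i$. Starting from any $r_0>0$, we obtain an increasing sequence with

$$r_k\to\infty,\qquad r_{k+1}\le\rho r_k,\qquad A(r_k)\ge A(r_0). \tag{9}$$

Consequently $a_+=\sup A>0$. As $rA(r)$ is increasing, we also get $a_-\ge a_+/\rho$.

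If $a_+=\infty$, then $a_-=\infty$, and (7) gives $\ell(u)\le e^{-u}$. But $ye^{-u/y}$ is strictly convex in $y$ and $V_1$ is non-degenerate, so Jensen's inequality gives $\ell(u)>e^{-u}$ for $u>0$. Thus $a_+<\infty$.

*Step 3: the limits agree.* Put $a=a_+$ and $\theta=a^2/4$. By (7) and continuity in $a$, we have $\ell\ge\ell_a$. Lemma 1 then gives $\Psi_V\ge\Psi_{V_1+W}$, where $W=V_2^a+\dots+V_j^a$. On $[1,\infty)$, the density of $W$ is at least a constant multiple of $w^{-3/2}e^{-\theta w}$.

For large $r$ let $y=2r/a$, so that $r^2/y+\theta y=ar$. Restricting the expectation to the event $\{V_1\le y-1,\ y\le V_1+W\le y+1\}$ yields

$$\Psi_V(r^2)\ge C^{-1}y^{-1/2}e^{-ar}\,E\left[e^{\theta V_1};V_1\le y-1\right],$$

with $C$ independent of $r$. By (8),

$$E\left[e^{\theta V_1};V_1\le y-1\right]\le Ct\,y^{1/2}\exp\{r(a-A(r/t))\}.$$

Given $\epsilon>0$, choose $r_0$ with $A(r_0)>a-\epsilon$, and use this bound at the points $r=tr_k$ from (9). The left side increases with $y$, and successive points have ratio at most $\rho$. So

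$$\limsup_{y\to\infty}y^{-1}\log E\left[e^{\theta V_1};V_1\le y\right]\le\epsilon a\rho/2.$$

Since $\epsilon$ is arbitrary, $E[V_1e^{\theta'V_1}]<\infty$ for all $0<\theta'<\theta$. The inequality $r^2/v\ge2r\sqrt{\theta'}-\theta'v$ now gives

$$\Psi_{V_1}(r^2)\le e^{-2r\sqrt{\theta'}}E\left[V_1e^{\theta'V_1}\right].$$

By (8), $a_-\ge2\sqrt{\theta'}$, and letting $\theta'\uparrow\theta$ gives $a_-=a$. It follows from (7) that $\ell=\ell_a$, and (6) identifies the laws of the $V_i$. □

*Proof of Theorem 1.* Sums of independent copies of an inverse Gaussian variable are inverse Gaussian, hence IG-symmetric. Conversely, under the general hypothesis $X$ has a finite mean, which we scale to be $1$. Let $\ell$ be its Laplace transform, and let the $V_i$ be independent with the laws of the $S_{n_i}$. Then (3) gives (6) with $t_i=n_i$, so $\ell=\ell_a$ by Lemma 2. The first assertion is the case $n_1=\dots=n_j=1$. □

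*Remarks.* Suppose that $X$ is neither degenerate nor inverse Gaussian, and that $S_m$ is IG-symmetric. By Theorem 1, each residue class modulo $m$ contains at most one $n$ for which $S_n$ is IG-symmetric. So there are at most $m$ such sample sizes. In particular, among non-degenerate laws, only the inverse Gaussian has IG-symmetric sample means for infinitely many sample sizes.

## 3. Other orders of symmetry

**Theorem 2.** *Let $X$ be positive and non-degenerate, and let $n\ge2$. Suppose that $X$ and $S_n$ are reciprocally symmetric of the same order $\kappa\ne1$, with any centres. Then:*

*(a) $\kappa<1$;*

*(b) $Ee^{\theta X}=\infty$ for every $\theta>0$;*

*(c) $S_m$ is not reciprocally symmetric of order $\kappa$ for any $m\ge2$ such that $\log m/\log n$ is irrational.*

Together with Theorem 1, this gives the following.

**Corollary.** *For a positive non-degenerate $X$, the variables $X$, $S_2$ and $S_3$ are all reciprocally symmetric of order $\kappa$ if and only if $\kappa=1$ and $X$ is inverse Gaussian. In particular, they are never all log-symmetric, and never all R-symmetric.*

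The three parts of Theorem 2 are proved in turn below. Scale $X$ to have centre $1$, and let $c=c_n$ be the centre of $S_n$. Write

$$L(u)=Ee^{-uX},\qquad K=-\log L,\qquad \Phi_j(u)=E\left[S_j^\kappa e^{-u/S_j}\right].$$

The two symmetries give

$$\Phi_1=L,\qquad \Phi_n(u)=c^\kappa L(u/c^2)^n. \tag{10}$$

The letter $C$ denotes a positive constant that may change from line to line.

### 3.1. Orders above one

We begin with bounds valid for every $\kappa$. Choose $B$ with $P(S_{n-1}\le B)>0$. On the event $\{X_1\ge1,\ X_2+\dots+X_n\le B\}$ we have $X_1\le S_n\le(1+B)X_1$. Also, $P(X\ge1)>0$ by symmetry, and $e^{-u/x}$ increases with $x$. So $\{X\ge1\}$ contributes at least a fixed proportion of $\Phi_1(u)$. It follows that $\Phi_n\ge\Phi_1/C$, and (10) gives

$$K(c^2u)\ge nK(u)-C.$$

As $K$ increases to infinity, $c>1$. Define $\gamma>0$ by $c^{2\gamma}=n$, and put $Q(u)=(K(u)-C_0)/u^\gamma$ for a sufficiently large constant $C_0$. The last inequality and the monotonicity of $K$ give

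$$Q(c^2u)\ge Q(u),\qquad\text{and}\qquad Q(u)\ge Q(u_0)/n\quad\text{if }u\ge u_0,\ Q(u_0)>0. \tag{11}$$

Thus $\liminf_{u\to\infty}K(u)/u^\gamma>0$. Now $EX^{-r}=\Gamma(r)^{-1}\int_0^\infty u^{r-1}L(u)\,du$ for $r>0$, and $EX^r=EX^{\kappa-r}$. So all real moments are finite, and

$$EX^{\pm r}\le(Cr)^{Cr},\qquad r\ge1. \tag{12}$$

By (1), the centre of a variable is its power mean of order $\kappa$ (its geometric mean if $\kappa=0$). Independent non-degenerate variables are not proportional, so Minkowski's inequality and its reverse form are strict:

$$c<n\quad\text{if }\kappa>1,\qquad c>n\quad\text{if }\kappa<1. \tag{13}$$

Suppose that $\kappa>1$, and take $r>\kappa/n$. Apply $S_n\ge n\prod X_i^{1/n}$ to both sides of the identity $E(S_n/c)^{nr}=E(S_n/c)^{\kappa-nr}$. After taking $n$th roots, we obtain

$$(n/c)^{2r-\kappa/n}\,EX^r\le EX^{\kappa/n-r}=EX^{r+\kappa(1-1/n)}.$$

Since $n/c>1$, iteration shows that $\log EX^r$ grows at least quadratically along an arithmetic progression. This contradicts (12) and proves (a). □

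### 3.2. Orders below one

From now on $\kappa<1$, so $\gamma<1/2$ by (13). We show that

$$C^{-1}u^\gamma\le K(u)\le Cu^\gamma\quad\text{for large }u. \tag{14}$$

The lower bound is known. By (11), the upper bound follows if we rule out $K(u)/u^\gamma\to\infty$.

We need an upper estimate for $\Phi_n$. With $r_i=rX_i/S_n$, we have $\sum r_i=r$ and $r^2/S_n=\sum r_i^2/X_i$. Rounding each $r_i$ down gives

$$e^{-r^2/S_n}\le\sum\prod_{i=1}^ne^{-j_i^2/X_i}, \tag{15}$$

where the sum is over nonnegative integer vectors with $r-n\le\sum j_i\le r$. It has at most $(r+1)^n$ terms.

Next, $S_n^\kappa\le C\prod X_i^\kappa w(X_i)$, where $w(x)=\max(x,1/x)^{2|\kappa|}$. For $r\ge2$, $0\le u\le r^2$ and a sufficiently large fixed $D$, symmetry gives

$$E\left[X^\kappa w(X)e^{-u/X}\right]=E\left[w(X)e^{-uX}\right]\le r^DL(u)+r^{-Dr^2}E\,w(X)^{r^2+1}\le2r^DL(u).$$

Here we split according to whether $w(X)\le r^D$, and then used (12) and $L(u)\ge e^{-r^2EX}$. Write $k(r)=K(r^2)$. Combining these estimates with (10) and (15), we find that for large $r$

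$$nk(r)\ge\min\left\{\sum_{i=1}^nk(j_i):\ j_i\ge0,\ \sum j_i\ge cr-n\right\}-C\log r. \tag{16}$$

Let $\varphi(r)=r^{2\gamma}-r^\gamma$ for $r$ beyond a large fixed point, and extend it linearly to $\varphi(0)=0$. Since $2\gamma<1$, this function is increasing and concave, hence subadditive. Moreover,

$$\varphi(cr-n)-n\varphi(r)=(n-\sqrt n)r^\gamma+o(1). \tag{17}$$

Suppose that $k/\varphi\to\infty$. For $M\ge1$, the function $k-M\varphi$ then attains its minimum at some $r_M$. For every $R$ we have $\varphi(r_M)\ge\varphi(R)-k(R)/M$, so $r_M\to\infty$ as $M\to\infty$. Substitute

$$k(j_i)\ge M\varphi(j_i)+k(r_M)-M\varphi(r_M)$$

into (16) at $r=r_M$. By subadditivity,

$$M\{\varphi(cr_M-n)-n\varphi(r_M)\}\le C\log r_M.$$

This contradicts (17), and (14) is proved.

If $Ee^{2\theta X}<\infty$ for some $\theta>0$, then

$$L(u)=E\left[X^\kappa e^{-u/X}\right]\le e^{-2\sqrt{\theta u}}E\left[X^\kappa e^{\theta X}\right],$$

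and the last expectation is finite by (12). This is incompatible with (14), since $\gamma<1/2$. Part (b) follows. □

### 3.3. A third sample size

Suppose that $S_m$ also has order $\kappa$, with centre $c_m$, and that $\log m/\log n$ is irrational. By (14), both sums give the same $\gamma$, so $c_j^2=j^{1/\gamma}$ for $j=m,n$. With $C_0$ large enough, $Q$ does not decrease when its argument is multiplied by $c_m^2$ or $c_n^2$.

By irrationality, the numbers $c_m^{2i}c_n^{2j}$, $i,j\ge0$, arranged in increasing order, have successive ratios tending to $1$. Since $K$ is increasing, $\liminf Q\ge Q(u_0)$ for every $u_0$. Hence

$$K(u)\sim\Lambda u^\gamma\quad(u\to\infty),\qquad 0<\Lambda<\infty.$$

Put $\beta=\gamma/(1-\gamma)<1$, and define $\lambda>0$ by $\Lambda u^\gamma=\min_y(\lambda y^\beta+u/y)$. De Bruijn's Tauberian theorem ([3], Theorem 4.12.9) says that this behaviour of $K$ is equivalent to $-\log P(X\le1/y)\sim\lambda y^\beta$. By symmetry, $P(X\ge y)=E[X^\kappa;X\le1/y]$, and the power weight does not affect these logarithmic asymptotics. So

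$$-\log P(X\ge y)\sim\lambda y^\beta\qquad(y\to\infty). \tag{18}$$

Let $y_u$ minimise $\lambda y^\beta+u/y$, and put

$$N=\lambda y_u^\beta,\qquad \eta(u)=u/y_u^2=\lambda\beta y_u^{\beta-1}.$$

Then $\eta(u)$ is a constant multiple of $u^{2\gamma-1}$, so it tends to zero. Also $\Phi_1(u)=e^{-(1+\beta+o(1))N}$.

The next estimate is a second-order form of the familiar principle that a large sum of heavy-tailed variables comes from one large summand [6]. With $\mu=EX$, we claim that for each fixed $j\ge2$,

$$\frac{\Phi_j(u)}{j\,\Phi_1(u)}=1+(j-1)\mu\,\eta(u)+o(\eta(u)). \tag{19}$$

To see this, fix a small $\epsilon>0$, and consider the disjoint events

$$\mathcal E_i=\{|X_i/y_u-1|\le\epsilon,\ S_j-X_i\le\epsilon y_u\},\qquad 1\le i\le j.$$

Writing $X_i=y_uz_i$, we have $u/S_j=\beta N/\sum z_i$. Since $\beta<1$, the function

$$\sum z_i^\beta+\frac{\beta}{\sum z_i},\qquad z\in[0,\infty)^j,$$

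attains its minimum $1+\beta$ only at the coordinate unit vectors. Divide a large cube into finitely many small ones, and use (18) to bound the probability of each small cube and of the exterior. This gives, for some $\delta>0$ and all large $u$,

$$E\left[e^{-u/S_j};\ \text{no }\mathcal E_i\text{ occurs}\right]\le e^{-(1+\beta+2\delta)N}.$$

Hölder's inequality and (12) allow us to insert the factor $S_j^\kappa$ with an arbitrarily small loss in the exponent. So the complement of $\bigcup\mathcal E_i$ contributes $O(e^{-\delta N})\Phi_1(u)$ to $\Phi_j(u)$. The same holds for $j=1$.

On $\mathcal E_1$, put $R=S_j-X_1$ and $G(y)=y^\kappa e^{-u/y}$. Since $(\log G)'(y)=\kappa/y+u/y^2$ and $1/y_u=o(\eta)$, for large $u$ we have

$$e^{(1-5\epsilon)\eta R}\le \frac{G(X_1+R)}{G(X_1)}\le e^{(1+5\epsilon)\eta R}.$$

When $R\le\epsilon y_u$, we have $\eta R\le\lambda\beta\epsilon^{1-\beta}R^\beta$. Thus (18) and Taylor's formula give, for small $\epsilon$ and $0\le b\le2$,

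$$E\left[e^{b\eta R};R\le\epsilon y_u\right]=1+b(j-1)\mu\eta+O(\eta^2).$$

The variables $R$ and $X_1$ are independent, the $j$ events contribute equally, and $e^{-\delta N}=o(\eta)$. Letting $u\to\infty$ and then $\epsilon\to0$ proves (19).

Finally, define $(T_jF)(u)=jF(u/c_j^2)$ for $j=m,n$. These two operators commute, and $T_j\eta=j^{1/\beta}\eta$. By (10), its analogue for $m$, and (19), there are constants $b_j$ such that

$$(1-T_j)K=b_j+(j-1)\mu\eta+o(\eta),\qquad j=m,n.$$

Apply $1-T_m$ to the equation for $n$, and $1-T_n$ to the equation for $m$. The left sides agree. Hence the constant terms agree, and so do the coefficients of $\eta$. As $\mu>0$, this means that

$$\frac{m^{1/\beta}-1}{m-1}=\frac{n^{1/\beta}-1}{n-1}.$$

This is impossible, because $x^{1/\beta}$ is strictly convex and $m\ne n$. Part (c), and with it Theorem 2, is proved. □

## 4. Further remarks

Lemma 2 does not assume that $\ell$ is the Laplace transform of a summand. It therefore gives a characterisation with no symmetry hypothesis. Recall that the harmonic mean is Cox's estimator of the population mean from a length-biased sample [5].

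**Theorem 3.** *Let $X$ be positive and non-degenerate with finite mean, and fix $n\ge2$. The harmonic mean of $n$ independent length-biased copies of $X$ has the length-biased law of $S_n/n$ if and only if $X$ is inverse Gaussian.*

*Proof.* Take $EX=1$, and integrate $y\mapsto e^{-nu/y}$ against the two laws. The results are $\Psi_X(u)^n$ and $\Psi_{S_n}(n^2u)/n$. So the laws agree exactly when (6) holds with $t_i=1$ and $\ell=\Psi_X$. This is true for the inverse Gaussian law by (3), and only for it by Lemma 2. □

The results also apply to a subordinator with strictly positive, non-degenerate marginals. By Lemma 2, it is an inverse Gaussian process if it is IG-symmetric at times $s$, $t$ and $s+t$ for some $s,t>0$. By the Corollary, the same conclusion holds if it is reciprocally symmetric of any one order at times $t$, $2t$ and $3t$.

IG-symmetry occurs elsewhere under other names. For an asset price it is put–call symmetry, which is equivalent to symmetry of the implied volatility in log-moneyness [4]. Consider an equally weighted basket of $n\ge2$ independent, identically distributed, non-degenerate prices with this property. By Theorem 1, the basket inherits the property exactly when the prices are inverse Gaussian.

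Similarly, let $P_0\ne P_1$ be mutually absolutely continuous, and let $X=dP_1/dP_0$ under $P_0$. IG-symmetry says that the law of the likelihood ratio is unchanged when the hypotheses are exchanged. Now $S_n/n$ is the likelihood ratio for the alternative that one of $n$ observations, chosen at random, comes from $P_1$. So this detection problem inherits the symmetry of the original one only when $X$ is inverse Gaussian.

Some cases remain open. For $\kappa<1$, we have not decided whether a heavy-tailed $X$ and a single sum $S_n$ can both have order $\kappa$; any example must satisfy (14) with $\gamma<1/2$. Nor have we treated orders that vary with the sample size. We conjecture that there is a non-degenerate $X$ for which $X$ and $X_1+X_2$ are both log-symmetric, so that the third sample size in the Corollary cannot be omitted.
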